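# Paretian Evidence Aggregators with a Reduction Axiom for Update over Arbitrary Models Are Lexicographic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In relational evidence logic, an aggregator merges a family of preorders into one plausibility order. We consider aggregators that satisfy the Pareto principle and are defined on all state spaces, finite and infinite. We prove that such an aggregator has a reduction axiom for update, of any shape, exactly when it is lexicographic. Neither independence nor neutrality is assumed, and there may be infinitely many sources. Allowing arbitrary bisimulation-invariant static languages adds just one explicit family of rules. On finite models with finitely many sources, at least two, no anonymous Paretian ranking rule has a reduction axiom in such a language. This includes the Borda rule.

*Evidence logics* [8] derive an agent's beliefs from a body of possibly conflicting evidence. In the version due to Baltag and Occhipinti Liberman [3], each piece of evidence is a preorder, and the rule that combines the pieces is a parameter of the model. They axiomatize the logics of the intersection rule and the lexicographic rule. They treat evidence dynamics by *reduction axioms*, which translate dynamic formulas into static ones. The first problem they leave open is to find logics for other aggregators. Three lines of earlier work bear on how far their method can go.

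1. *Independent aggregators are understood.* Arrow's theorem [2] has analogues for incomplete orders [12] and for other kinds of graphs [10]. Andréka, Ryan and Schobbens [1] characterize the finitary lexicographic operators on preorders. Eisermann [9] classifies Arrovian aggregators of preorders and also treats infinite societies. All these results assume independence of irrelevant alternatives.
2. *A given axiom constrains the dynamics.* Van Benthem [5, 6] uses frame correspondence to recover update operations from their standard reduction axioms. These arguments depend on the form of the axioms.
3. *When the standard axiom fails, another may hold.* Common knowledge is the best-known case. It acquires a reduction axiom once the static language is extended by a further bisimulation-invariant operator [7].

So it has remained possible that other aggregators could be handled by a different axiom or a richer static language. We settle this for update, the most basic action in [3], and for Paretian aggregators defined on all state spaces.

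1. *Reducibility implies independence.* If $[!p]\Box q$ is equivalent to any formula of the static language of [3], the aggregator is lexicographic and the standard axiom is valid (Theorem 1).
2. *Richer languages add one family.* Update respects bisimulation exactly for the lexicographic rules and their *capped* variants (Theorem 2). This gives a version of Arrow's theorem with bisimulation invariance in place of independence (Corollary 1).

Voting rules are usually defined on finite sets only. Theorem 3 gives a separate impossibility result for them. All proofs are in the appendix.

## 1 Evidence Frames and Aggregators

**Frames.** Fix a nonempty set $I$ of *sources*, of any cardinality.

**Definition 1 (Frame).** A *frame* $F$ is a nonempty set of states with a preorder $\le_i$ for each $i\in I$. We write $<_i$ and $\sim_i$ for the strict and symmetric parts, and $F|P$ for the restriction to a nonempty subset $P$.

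We read $x\le_i y$ as saying that source $i$ finds $y$ at least as plausible as $x$. For a relation $R$, put $R[x]=\{y: xRy\}$ and $\Diamond_RQ=\{x: R[x]\cap Q\neq\emptyset\}$.

**Definition 2 (Aggregator).** An *aggregator* $Ag$ assigns to every frame $F$ a preorder $Ag(F)$ on its states. It is *Paretian* if

- (P1) $(x,y)\in Ag(F)$ whenever $x\le_i y$ for all $i$, and
- (P2) $(y,x)\notin Ag(F)$ whenever $x<_i y$ for all $i$.

It is *independent* if $Ag(F|P)=Ag(F)\cap P^2$ always holds, and *anonymous* if permuting the sources never changes its value. A source $d$ is a *dictator* if ${<_d}\subseteq Ag(F)\subseteq{\le_d}$ for every $F$.

In [3] the evidence is a set of preorders with a priority order. We index the preorders so that a source keeps its identity after an update. An aggregator may use a priority order on $I$ in any way, so that order need not be displayed. We also omit the trivial evidence order of [3], which does not affect the semantics below.

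**Lexicographic rules.** Let $\Sigma$ be the set of nonempty finite sequences of distinct sources. For $\sigma\in\Sigma$, put $x\le_\sigma y$ if either all sources in $\sigma$ tie $x$ and $y$, or the first source $i$ that does not has $x<_i y$.

**Definition 3 (Lexicographic aggregator).** $Ag$ is *lexicographic* if there is a proper filter $\mathcal D$ on $\Sigma$ such that, in every frame,
$$(x,y)\in Ag(F)\quad\text{iff}\quad\{\sigma: x\le_\sigma y\}\in\mathcal D .$$

For finite $I$, this says that $Ag$ is the intersection of a fixed nonempty set of rules $\le_\sigma$. The one-element sequences give the intersection rule. The listings of $I$ that respect a priority order give the rule $\mathsf{lex}$ of [1, 3].

**Syntax and semantics.** The language $\mathscr L^!$ of [3] is
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_0\varphi\mid\Box\varphi\mid\forall\varphi\mid[!\varphi]\varphi .$$
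Its fragment without $[!\varphi]$ is $\mathscr L$. The language $\mathscr L_I$ extends $\mathscr L$ by a box $[i]$ for each source. We write $\Diamond$, $\exists$, $\langle i\rangle$ and $\langle!\varphi\rangle$ for the duals.

**Definition 4 (Satisfaction).** A *model* is a frame $F$ with a valuation. Given $Ag$, the operators $[i]$, $\Box$ and $\forall$ are the boxes of $\le_i$, $Ag(F)$ and the universal relation. The formula $\Box_0\varphi$ holds at $x$ if some $[i]\varphi$ does. The formula $[!\varphi]\psi$ holds at $x$ if either $\varphi$ fails at $x$, or $\psi$ holds at $x$ in the model restricted to the set $P$ of $\varphi$-states.

In the restricted model, $\Box$ refers to $Ag(F|P)$: the agent restricts her evidence and aggregates it again.

## 2 The Aggregators with Reduction Axioms

**The basic language.** Equivalence and validity refer to all models, with the given aggregator.

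**Theorem 1.** *For a Paretian aggregator defined on all frames, the following are equivalent.*

1. *Every formula of $\mathscr L^!$ is equivalent to a formula of $\mathscr L$.*
2. *$[!p]\Box q$ is equivalent to a formula of $\mathscr L$.*
3. *The schema $[!\varphi]\Box\psi\leftrightarrow(\varphi\to\Box(\varphi\to[!\varphi]\psi))$ is valid.*
4. *The aggregator is independent.*
5. *The aggregator is lexicographic.*

The equivalence of (4) and (5) is a form of the classifications in [1, 9]. The new implication is from (2) to (4).

**Richer languages.** To treat many languages together, we use a semantic condition. Its name is borrowed from van Benthem's work on program constructions [4].

Let $S,S'$ be relations on frames $F,F'$. A *bisimulation* between $(F,S)$ and $(F',S')$ is a relation $Z$ with domain $F$ and range $F'$ that satisfies the usual forth and back conditions for each $\le_i$ and for $S,S'$. It *matches* $X$ with $X'$ if $xZx'$ implies that $x\in X$ iff $x'\in X'$.

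**Definition 5 (Safety).** $Ag$ is *safe* if every bisimulation between $(F,Ag(F))$ and $(F',Ag(F'))$ that matches a nonempty $P$ with $P'$, and $Q\subseteq P$ with $Q'\subseteq P'$, also matches $\Diamond_{Ag(F|P)}Q$ with $\Diamond_{Ag(F'|P')}Q'$.

In other words, $[!p]\Box q$ is invariant under bisimulation. This is necessary for a reduction axiom in PDL, in the logic of relativized common knowledge, in the modal $\mu$-calculus, or in infinitary modal logic, over the relations $\le_i$, $Ag(F)$ and the universal relation.

**Definition 6 (Capped aggregator).** Let $Cap_d(F)$ consist of the pairs $x\sim_d y$ for which no $z$ satisfies $x<_d z$. An aggregator is *capped* if it has the form $Lx(F)\cup Cap_d(F)$, where $Lx$ is lexicographic with dictator $d$.

A capped rule breaks the ties of $d$ as $Lx$ does, except among the $d$-maximal states. It is not independent unless $Lx$ is $\le_d$ itself. It nevertheless satisfies
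$$\langle!p\rangle\Diamond q\ \leftrightarrow\ p\wedge\Big(\Diamond(p\wedge q)\vee[d]\big(p\to\langle d\rangle(p\wedge q)\big)\Big).\tag{Cap}$$

**Theorem 2.** *For a Paretian aggregator defined on all frames, the following are equivalent.*

1. *The aggregator is safe.*
2. *$[!p]\Box q$ is equivalent to a formula of $\mathscr L_I$.*
3. *The aggregator is lexicographic or capped.*

**Corollary 1.** *Let $I$ be finite, and let $Ag$ be safe, Paretian and defined on all frames.*

1. *If $Ag(F)$ is total whenever every $\le_i$ is total, then $Ag$ has a dictator.*
2. *If $Ag$ is anonymous, then it is the intersection rule.*

Condition (P2) cannot be dropped from Theorem 2. The transitive closure of $\bigcup_i{\le_i}$ is safe and satisfies (P1). With two or more sources it is neither lexicographic nor capped.

## 3 Finite Models

**Voting rules.** A *ranking rule* assigns a total preorder to every finite frame whose evidence orders are total. Definitions 2 and 5 apply with all frames taken from this class.

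**Theorem 3.** *If $I$ is finite and $|I|\ge2$, no anonymous Paretian ranking rule is safe.*

In particular, the Borda and Copeland rules have no reduction axiom for update in any bisimulation-invariant language.

**The role of infinite frames.** Theorem 2 fails if only finite frames are admitted. For finite $I$, let $x$ be below $y$ if either $x\le_i y$ for all $i$, or $y$ is maximal for some source. This defines a Paretian aggregator. With two or more sources it is not independent and has no dictator. On finite frames, however, $\langle!p\rangle\Diamond q$ is equivalent to
$$p\wedge\Big(\Diamond(p\wedge q)\vee\bigvee_i\exists\big(p\wedge[i](p\to\langle i\rangle(p\wedge q))\big)\Big).$$

## 4 Conclusions and Future Work

For Paretian aggregators on arbitrary frames, update reduces to the static language of [3] exactly when aggregation is lexicographic. Apart from the capped rules, any other such aggregator requires a language that distinguishes bisimilar models, or a completeness proof that does not go through reduction. Two questions remain.

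- *Finite frames:* Which Paretian aggregators are safe on finite frames? Theorem 3 treats only anonymous ranking rules.
- *Other actions:* Which aggregators have reduction axioms for evidence addition or upgrade, when none is required for update?

## PROOFS APPENDIX

### PROOF OF THEOREM 1 AND COROLLARY 1

Both are derived from Theorem 2, whose proof does not use them.

*Theorem 1.* The implications (5)⇒(4)⇒(3) and (1)⇒(2) are immediate. The reduction axioms of [3] for atoms, Boolean connectives, $\Box_0$ and $\forall$ hold for every aggregator. Together with (3), they eliminate updates from the inside out, which gives (1).

Assume (2). By Theorem 2 we may suppose that $Ag=Lx\cup Cap_d$. If $Lx$ is $\le_d$, then $Ag=Lx$ and we are done. Otherwise $I\ne\{d\}$. Moreover, $Lx$ does not relate states that are tied for $d$ and incomparable for all other sources, since only the sequence $(d)$ relates them.

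Take three states $x,y,t$. Put $t$ strictly above $x$ and $y$ for every source, and make $x,y$ incomparable for all $j\neq d$. Let $x,y$ be tied for $d$ in $F_1$ and incomparable for $d$ in $F_2$. Then $Ag(F_1)=Ag(F_2)$. The operator $\Box_0$ is also the same in both frames, because ${\le_j}\subseteq{\le_d}$. So the frames agree on $\mathscr L$ under each valuation. Let $p$ hold at $x,y$ and $q$ at $x$ only. Then $[!p]\Box q$ is false at $x$ in $F_1$ and true at $x$ in $F_2$, contradicting (2). ∎

*Corollary 1.* (1) Capped rules have dictators. Suppose $Ag$ is an intersection of rules $\le_\sigma$. If two of the sequences began with different sources, a disagreement between these sources would produce an incomparable pair. So all begin with the same source, which is a dictator.

(2) If $|I|=1$, Theorem 2 leaves only the order of that source. Otherwise anonymity excludes a dictator, so $Ag$ is an intersection of rules $\le_\sigma$. It is then contained in some $\le_i$, and by anonymity in every $\le_i$. Now apply (P1). ∎

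### PROOF OF THEOREM 2

Formulas of $\mathscr L_I$ are invariant under bisimulation, so (2) implies (1).

For (3)⇒(2), lexicographic rules satisfy the standard axiom, and it remains to check (Cap). Let $P$ and $Q$ be the extensions of $p$ and $p\wedge q$, and let $x\in P$. If $x$ reaches $Q$ by $Lx$, the first disjunct holds. If it does so by $Cap_d(F|P)$, the second holds. Conversely, the first disjunct suffices because $Ag(F)\cap P^2\subseteq Ag(F|P)$. Suppose the second holds. If $x$ is $d$-maximal in $P$, it is $d$-tied with a member of $Q$. If not, it is $<_d$-below a member of $Q$. In either case $x\in\Diamond_{Ag(F|P)}Q$.

For (1)⇒(3), fix a safe Paretian $Ag$. There are five steps.

1. *Homogeneous frames.* On certain large frames, symmetry forces $Ag$ to agree with a lexicographic rule $\Gamma$.
2. *Covers.* Working inside these frames, we define an auxiliary aggregator $A$. It describes $Ag$ after each state has been replaced by an unbounded family of copies.
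3. *Frames with tops.* We compute $A$ on a special class of frames and deduce that it is invariant under suitable bisimulations.
4. *Unravelling.* We use this invariance to compute $A$ everywhere.
5. *Return to $Ag$.* Safety transfers the result from $A$ to $Ag$.

A surjection $f$ *carries* $R$ to $S$ if $f[R[a]]=S[f(a)]$ for all $a$. This is the forth and back condition for the graph of $f$. In that case $R$ determines $S$, and $S$ is a preorder if $R$ is. The property survives composition and restriction to a set $f^{-1}[P]$. We say "carries $\le_i$" for "carries $\le_i$ to $\le_i$", and similarly for other relations defined on all frames.

#### Step 1: Homogeneous frames

**Lemma 1.** *Every isomorphism $h:F\to F'$ carries $Ag(F)$ to $Ag(F')$.*

*Proof.* By passing through a third copy, we may assume that the frames are disjoint. Form a frame $M$ on their union by tying each $x$ with $h(x)$ for every source. By (P1), these states are also tied in $Ag(M)$. So exchanging each $x$ with $h(x)$ is a bisimulation of $(M,Ag(M))$ with itself. It matches $F$ with $F'$ and $\{y\}$ with $\{h(y)\}$. Apply safety. ∎

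The *type* $\mathrm{tp}(x,y)\in\{-,0,+\}^I$ has value $+$ at $i$ if $x<_i y$, value $0$ if $x\sim_i y$, and value $-$ otherwise. Order types pointwise, with $-<0<+$. Let $s*t$ have value $-$ wherever $s$ or $t$ does, and the larger of their values elsewhere.

A *table* is an upward closed set $\Gamma$ of types that is closed under $*$, contains the constant type $0$, and omits the constant type $-$. Put $\Gamma(F)=\{(x,y):\mathrm{tp}(x,y)\in\Gamma\}$.

**Lemma 2.** *For every table $\Gamma$, the map $F\mapsto\Gamma(F)$ is a lexicographic aggregator.*

*Proof.* Let $[s]$ be the set of $\sigma$ such that $\le_\sigma$ holds of pairs of type $s$. Given a finite $\Delta\subseteq\Gamma$ and a type $t\notin\Gamma$, we construct a sequence in $\bigcap_{s\in\Delta}[s]\setminus[t]$.

Suppose that $t$ is $0$ at all sources chosen so far. Let $\Delta'$ consist of the members of $\Delta$ that are also $0$ there. Let $m\in\Gamma$ be their $*$-product, the empty product being $0$. Since $t\notin\Gamma$, some source $i$ has $t_i<m_i$. This source is new, and no member of $\Delta'$ is $-$ at $i$. Append $i$. If $t_i=-$, the sequence is as required. Otherwise $t_i=0$ and $m_i=+$, so $\Delta'$ shrinks. Hence the process ends.

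Taking $t$ constantly $-$ shows that the sets $[s]$, for $s\in\Gamma$, generate a proper filter $\mathcal D$. By the construction, $[t]\in\mathcal D$ iff $t\in\Gamma$. ∎

For every infinite cardinal $\kappa$ there is a poset $K$ with the following properties.

- (R1) If $X$ is a subposet of a poset $Y$ with $|Y|\le\kappa$, every embedding of $X$ into $K$ extends to $Y$.
- (R2) Every isomorphism between finite subposets of $K$ extends to an automorphism.

Indeed, the theory of the Fraïssé limit of the finite posets eliminates quantifiers, and any $\kappa^+$-saturated, strongly $\omega$-homogeneous model of it will do [11, Chapters 7 and 10].

Let $H=K^I\times\kappa$, with $u\le_i v$ iff $u_i\le v_i$. Every frame of size at most $\kappa$ embeds into $H$ in such a way that the last coordinate is never $0$.

**Lemma 3.** *$Ag(H)=\Gamma(H)$ for some table $\Gamma$.*

*Proof.* Let $(u,v)\in Ag(H)$ and $\mathrm{tp}(u,v)\le\mathrm{tp}(u',v')$. For each $i$, choose $a_i,m_i,b_i\in K$ with $u'_i\le a_i$ and $b_i\le v'_i$, such that $(a_i,m_i)$ and $(m_i,b_i)$ are both isomorphic to $(u_i,v_i)$:

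- If $u_i<v_i$, take $a_i=u'_i$, $b_i=v'_i$, and $m_i$ strictly between them.
- If $u_i=v_i$, take all three equal to $u'_i$.
- Otherwise take $a_i$ strictly above, and $b_i$ strictly below, both $u'_i$ and $v'_i$. Take $m_i$ strictly between $b_i$ and $a_i$ if $u_i>v_i$, and incomparable with both if not.

The last coordinate is irrelevant by (P1). So (R2) and Lemma 1 put $(a,m)$ and $(m,b)$ in $Ag(H)$. By (P1) and transitivity, $(u',v')\in Ag(H)$.

Thus $Ag(H)=\Gamma(H)$ for an upward closed $\Gamma$. The conditions on constant types follow from (P1) and (P2). For closure under $*$, work in a copy of $\mathbb Z$ inside $K$ and realize $+,0,-$ by steps of $1,0,-2$. A step of type $s$ followed by one of type $t$ then has type $s*t$. ∎

There is only a set of tables, so one table occurs for arbitrarily large $\kappa$. Fix it and call it $\Gamma$. The frames $H$ as above with $Ag(H)=\Gamma(H)$ are called *ambient*.

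A source $d$ is a dictator for $\Gamma$ iff the type that is $+$ at $d$ and $-$ elsewhere belongs to $\Gamma$. The inclusion $\Gamma(F)\subseteq{\le_d}$ then follows from closure under $*$.

#### Step 2: Covers

Steps 2 and 3 are carried out in two settings at once.

- The *plain setting* is always available. Here $I'=I$, and $\sqsubseteq$ is the universal relation on each frame.
- The *$d$-setting* is available when $d$ is a dictator for $\Gamma$ and $\Gamma$ is not the rule $\le_d$. Here $I'=I\setminus\{d\}$, and $\sqsubseteq$ is $\le_d$.

Write $\sqsubset$ and $\equiv$ for the strict and symmetric parts of $\sqsubseteq$. From now on $j$ ranges over $I'$, and $J(x,y)=\{j: x\le_j y\}$.

Let $\mathcal F$ consist of the sets $J\subseteq I'$ such that $\Gamma$ contains the type that is $+$ on $J$, $-$ on $I'\setminus J$, and $0$ outside $I'$. In both settings $\mathcal F$ is a proper filter. On each frame define a preorder $G$ by
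$$xGy\quad\text{iff}\quad x\sqsubset y,\ \text{ or }\ x\equiv y\text{ and }J(x,y)\in\mathcal F .$$
Then ${\sqsubset}\subseteq\Gamma(F)\subseteq G(F)\subseteq{\sqsubseteq}$. Moreover,
$$x\sqsubseteq y\ \text{ and }\ \{j: x<_j y\}\in\mathcal F\quad\text{imply}\quad(x,y)\in\Gamma(F).\tag{$*$}$$

**Definition 7 (Cover).** A surjection $f:E\to F$ between frames is a *cover* if:

- (C1) it carries $\sqsubset$ and every $\le_i$;
- (C2) for some $J\in\mathcal F$, whenever $a$ and $a_j$ $(j\in J)$ lie in one fibre, that fibre contains a state $b$ with $a\sqsubseteq b$ and $a_j\le_j b$ for all $j\in J$.

It is *open* if, in addition:

- (C3) the fibre of each $a$ contains a state $b$ with $a\sqsubseteq b$ and $a<_j b$ for all $j\in I'$.

Covers compose. For (C2), intersect the two sets $J$, choose a bound in the middle frame, lift to its fibre by (C1), and choose a bound there. An open cover followed by a cover is open.

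Every frame has a *standard* open cover $\widehat F=F\times\mathbb N^{I'}\to F$. Here $(x,s)\le_j(y,t)$ iff $x\le_j y$ and $s_j\le t_j$, while $\sqsubseteq$ depends only on the first component.

**Lemma 4.** *Each frame $F$ has a preorder $A(F)$ such that every open cover $E\to F$ carries $Ag(E)$ to $A(F)$.*

*Proof.* Let $f:E\to F$ and $f':E'\to F$ be open covers. By Lemma 1 we may regard $E$ and $E'$ as subframes of an ambient $H$ with $\kappa\ge|E|,|E'|$, avoiding last coordinate $0$. For $u\in H$ and $i\in I$, put
$$X_i(u)=f[\{a\in E:u\le_i a\}],\qquad Y_i(u)=f[\{a\in E:u<_i a\}].$$
These sets depend only on $u_i$, and by (C1) they are upward closed for $\le_i$. Define $X'_i$ and $Y'_i$ from $f'$ in the same way.

Put $uZu'$ if $X_i(u)=X'_i(u')$ and $Y_i(u)=Y'_i(u')$ for all $i$, and one of the following holds:

- $u\notin E$ and $u'\notin E'$;
- $u\in E$, $u'\in E'$ and $f(u)=f'(u')$.

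For $a\in E$, condition (C1) gives $X_i(a)={\le_i}[f(a)]$ and, in the $d$-setting, $Y_d(a)={\sqsubset}[f(a)]$. Condition (C3) gives $Y_j(a)=X_j(a)$. Hence $f(a)=f'(a')$ implies $aZa'$.

We show that $Z$ is a bisimulation of $(H,\Gamma(H))$ with itself. By symmetry, it is enough to take $uZu'$ and $v\in H$, and find a partner of $v$ that answers a given move from $u$ to $v$.

*Case 1: $v\notin E$.* We construct $v'$ with last coordinate $0$ such that $vZv'$ and $\mathrm{tp}(u',v')\ge\mathrm{tp}(u,v)$. This answers all moves at once. For each $i$, use the first clause that applies.

- If $v_i=u_i$, put $v'_i=u'_i$.
- If $v_i=a_i$ for some $a\in E$, choose $a'\in E'$ over $f(a)$ and put $v'_i=a'_i$. When $u<_i v$, we have $f(a)\in Y_i(u)=Y'_i(u')$, so we can choose $a'$ with $u'<_i a'$.
- Otherwise $X_i(v)=Y_i(v)$. Let $T=f'^{-1}[Y_i(v)]$, intersected with $\{a':u'<_i a'\}$ when $u<_i v$. In that case $Y_i(v)\subseteq Y'_i(u')$, so in all cases $f'[T]=Y_i(v)$. The set $T$ is upward closed for $\le_i$ in $E'$. By (R1), choose $v'_i$ strictly below $a'_i$ for all $a'\in T$, with $v'_i\not\le a'_i$ for all $a'\in E'\setminus T$, and with $u'_i<v'_i$ when $u<_i v$.

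*Case 2: $v\in E$.* Let $z=f(v)$. Every state of $E'$ over $z$ is a partner of $v$. A move along $\le_i$ is answered using $z\in X'_i(u')$.

Suppose $(u,v)\in\Gamma(H)$. If $u\sqsubset v$, use $z\in Y'_d(u')$. Otherwise $u\equiv v$ and $J(u,v)\in\mathcal F$. Choose $a'$ and $a'_j$ over $z$ with $u'\sqsubseteq a'$, and with $u'\le_j a'_j$ for $j\in J(u,v)$. By (C2) and (C3), some $v'$ over $z$ satisfies $u'\sqsubseteq v'$ and $u'<_j v'$ for all $j\in J\cap J(u,v)$. By $(*)$, $(u',v')\in\Gamma(H)$.

So $Z$ is a bisimulation. It matches $E$ with $E'$, and $f^{-1}(y)$ with $f'^{-1}(y)$ for each $y$. By safety, $f[Ag(E)[a]]=f'[Ag(E')[a']]$ whenever $f(a)=f'(a')$. Define $A(F)[f(a)]$ to be this set. ∎

**Lemma 5.**

1. *Every cover carries $A$.*
2. *$A$ satisfies (P1).*
3. *The condition in Definition 5 still holds when $Ag$ is replaced by $A$ on one side or on both.*

*Proof.* (1) For a cover $E\to F$, apply Lemma 4 to $\widehat E\to E$ and to $\widehat E\to E\to F$. (2) Apply (P1) to $(x,s)$ and $(y,s)$ in $\widehat F$. (3) Compose the bisimulation with the standard cover on each side where $A$ occurs. The preimage of $P$ in $\widehat F$ is $\widehat{F|P}$, so the safety of $Ag$ gives the result. ∎

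#### Step 3: Frames with tops

Take any ambient $H=K^I\times\kappa$. Let $L=K$ in the $d$-setting, and let $L$ be a one-point poset in the plain setting.

A frame $N$ is *levelled* by a map $\ell:N\to L$ if $x\sqsubseteq y$ iff $\ell x\le\ell y$. A *top* is a state $t$ with $x\le_j t$ for all $x$ and $j$. A levelled frame is *topped* if it has a top at each level $k\in L$. We obtain a topped frame $N^\top$ by adding one state at each level, with the new states tied together strictly above $N$ for every $j$. A *homomorphism* of topped frames preserves levels, tops and each $\le_j$.

**Lemma 6.** *Every homomorphism $h:N\to N'$ of topped frames maps $A(N)$ into $A(N')$.*

*Proof.* Order the following set coordinatewise:
$$E=\{(a,b)\in N\times N':\ell a=\ell b,\text{ and }b\le_j h(a)\text{ for all }j\}.$$
Both projections are covers. Over $a'\in N$, the state $(a',h(a'))$ is greatest in its fibre and witnesses the back conditions. Over $b'\in N'$, the same is true of $(t,b')$, where $t$ is a top of $N$ at level $\ell b'$.

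Let $xAy$. Lemma 5(1) for the first projection gives $(x,h(x))\,A\,(y,b)$ for some $b$. For the second projection it then gives $h(x)\,A\,b$. Finally, $b\,A\,h(y)$ by Lemma 5(2). ∎

Let $B=L\times\{0,1\}^{I'}$, where $(k,e)$ has level $k$ and $\le_j$ compares the values $e_j$. This frame is topped.

**Lemma 7.** *$A(B)=G(B)$.*

*Proof.* Fix $k_0\in K$. Define a level-preserving map $f:H\to B$ by letting the $j$-th bit of $f(u)$ be $0$ iff $u_j<k_0$. This map preserves each $\le_i$ and $G$.

The poset $K$ is dense and has no maximal element. Hence any coordinate $u_j$ can be strictly increased so as to obtain any prescribed bit at least as large as its own. Different coordinates can be chosen independently. So $f$ is an open cover, and by $(*)$ it carries $\Gamma(H)$ to $G(B)$. Since $\Gamma(H)=Ag(H)$, Lemma 4 applies. ∎

**Lemma 8.** *If $N$ is topped, then $A(N)\subseteq G(N)$, and the two relations agree on pairs at the same level.*

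*Proof.* Suppose $xAy$. Define $h:N\to B$ by $h(a)=(\ell a,e)$, where $e_j=1$ iff $x\le_j a$. This is a homomorphism. Lemmas 6 and 7 give $h(x)\,G\,h(y)$, which says that $xGy$.

Now suppose $x\equiv y$ and $J=J(x,y)\in\mathcal F$. Let $D$ have three states $a,b,c$ at level $\ell x$. Its only nontrivial comparisons for sources in $I'$ are
$$a<_j b\ \text{ and }\ c<_j b\quad(j\in J),\qquad a<_j c\quad(j\notin J).$$
Let $D'$ have states $a,b$ at the same level, with $a<_j b$ for all $j$. Sending $c$ to $b$ defines a cover $D^\top\to D'^\top$, with $J$ witnessing (C2).

We have $aAb$ in $D'^\top$. Hence $aAb$ or $aAc$ holds in $D^\top$. The first paragraph excludes $aAc$, since $I'\setminus J\notin\mathcal F$. Sending $a,c$ to $x$, sending $b$ to $y$, and sending tops to tops defines a homomorphism $D^\top\to N$. So $xAy$. ∎

For a levelled frame $N$, let $N^*$ be the disjoint union of $N$ and $B$. For each $j$, place the states of $B$ with $e_j=0$ strictly below $N$, and those with $e_j=1$ strictly above $N$. Then $N^*$ is topped, and the inclusion of $B$ is a homomorphism. If $x\sqsubset y$ in $N^*$, Lemmas 5–7 give
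$$x\ A\ (\ell x,\mathbf 1)\ A\ (\ell y,\mathbf 0)\ A\ y .$$
Together with Lemma 8, this shows that $A(N^*)=G(N^*)$.

A *$G$-bisimulation* between $N$ and $N'$ is a bisimulation between $(N,G(N))$ and $(N',G(N'))$. It is *strict* if it also satisfies the forth and back conditions for $\sqsubset$. It *respects $A$* if it matches $\Diamond_{A(N)}Q$ with $\Diamond_{A(N')}Q'$ whenever it matches $Q$ with $Q'$.

**Lemma 9.** *Every strict $G$-bisimulation $Z$ respects $A$.*

*Proof.* Choose $H$ large enough for both frames to be levelled in $L$. Write $N_{\ge k}=\{x:\ell x\ge k\}$ and $N_{>k}=\{x:\ell x>k\}$. Call subsets of $N$ and $N'$ *linked* if every member of either has a $Z$-partner in the other. Put $k\approx k'$ if $N_{\ge k}$ is linked with $N'_{\ge k'}$ and $N_{>k}$ is linked with $N'_{>k'}$. Since $Z$ is strict, $xZx'$ implies $\ell x\approx\ell x'$.

*Claim.* If $k\approx k'$ and $m\in L$, there is $m'$ with $m\approx m'$, and with $k'<m'$ in case $k<m$. The symmetric statement also holds.

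If $m=\ell x$, take the level of a partner of $x$, chosen in $N'_{>k'}$ when $k<m$. Otherwise $N_{\ge m}=N_{>m}$. Let $T$ be the set of partners of members of $N_{>m}$, intersected with $N'_{>k'}$ when $k<m$. It is linked with $N_{>m}$, and it is upward closed for $\sqsubseteq$ by the back condition. By (R1) there is $m'$ with $N'_{\ge m'}=N'_{>m'}=T$, and with $k'<m'$ when required. This proves the claim.

Extend $Z$ to $N^*$ and $N'^*$ by relating $(k,e)$ to $(k',e)$ whenever $k\approx k'$. We check the forth conditions for moves involving $B$; the back conditions are symmetric.

- Moves along $\le_j$ are governed by the bits $e_j$, which partners share.
- Moves along $\sqsubseteq$ and $\sqsubset$ are answered by the definition of $\approx$ and the claim.
- A $G$-move within a level that ends in $B$ is answered by the state with the same bits at the corresponding level.
- Suppose $(k,e)\,G\,y$, where $y\in N$ has level $k$. Then $\{j:e_j=0\}\in\mathcal F$, so any partner of $y$ in $N'_{\ge k'}$ answers the move.

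The extension is therefore a $G$-bisimulation that matches $N$ with $N'$. On $N^*$ and $N'^*$ we have $G=A$. Apply Lemma 5(3). ∎

In particular, a surjection that carries $G$, $\sqsubset$ and each $\le_i$ also carries $A$.

#### Step 4: Unravelling

**Lemma 10.** *In the plain setting, $A=G$ on all frames.*

*Proof.* Give $E=F\times\mathbb N$ the product order for each source, and fix $(y,n)\in E$. Relate $E$ to $E^\top$ by the identity on $F\times\{0,\dots,n\}$ and by the full relation between the remaining parts. Every state has successors in these remaining parts along each $\le_i$ and along $G$, and none of these relations leaves them. So this is a $G$-bisimulation. It is strict because $\sqsubset$ is empty, and it matches $\{(y,n)\}$ with itself.

Lemma 8 gives $A(E^\top)=G(E^\top)$. Since $(y,n)$ was arbitrary, Lemma 9 gives $A(E)=G(E)$. The projection $E\to F$ carries $G$ and each $\le_i$, and hence $A$. Thus $A(F)=G(F)$. ∎

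Return to either setting. Let $S$ be a preorder on $F$ with ${\sqsubset}\subseteq S\subseteq G(F)$.

**Definition 8 (Unravelling).** $U(F,S)$ is a forest whose nodes are labelled by states of $F$, with one root for each state. Each edge has a set of sources as its *support*. A node labelled $x$ has:

- an *$i$-child* labelled $y$ whenever $i\in I$ and $x\le_i y$, joined to it by an edge with support $\{i\}$;
- an *$S$-child* labelled $y$ whenever $xSy$ and $x\equiv y$, joined to it by an edge with support $\{i\in I:x\le_i y\}$.

Put $u\le_i v$ if $v$ is reached from $u$ by passing from parents to children along edges that support $i$. In the $d$-setting there is one addition. An edge is *flat* if it supports $d$ and its two labels are $\equiv$-related. For $\le_d$, flat edges may be traversed in both directions.

**Lemma 11.** *Assume that we are in the $d$-setting, or that $\Gamma$ has no dictator. The labelling $g:U(F,S)\to F$ carries $\sqsubset$ and each $\le_i$, and it carries $G$ to $S$.*

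*Proof.* Children witness all the back conditions, and $g$ clearly preserves each $\le_i$. In the $d$-setting, the $\equiv$-classes of the forest are its components under flat edges. So $u\sqsubset v$ implies $g(u)\sqsubset g(v)$, and hence $g(u)Sg(v)$.

Suppose that $u\equiv v$ and $J(u,v)\in\mathcal F$. Then $v$ equals $u$ or descends from it, and all edges between them support all of $J(u,v)$. In the $d$-setting these edges are flat and support a source other than $d$, so they are $S$-edges. In the plain setting an $i$-edge would give $\{i\}\in\mathcal F$, making $i$ a dictator. In both cases $g(u)Sg(v)$. ∎

For the rest of this step we work in the $d$-setting. A frame is *endless* if every state has a $\sqsubset$-successor. A set of states is *closed* if it is upward closed for every $\le_i$.

**Lemma 12.** *$A=G$ on endless frames. On the class of all frames, either $A=G$ or $A=G\cup Cap_d$.*

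*Proof.* We run one argument twice. In the first round, all frames are endless and "bisimulation" means strict $G$-bisimulation. These respect $A$ by Lemma 9. The conclusion will be $A=G$, since $Cap_d$ is empty on endless frames.

In the second round, frames are arbitrary and "bisimulation" means $G$-bisimulation. These also respect $A$. To see this, put a copy of $\mathbb N$ above each of the two frames for every source, and extend the bisimulation by the identity on $\mathbb N$. By the first round, $A=G$ on the extended frames, so Lemma 5(3) applies.

In both rounds, the full relation between two nonempty closed sets satisfies the forth and back conditions. A move is answered by staying in place or, for $\sqsubset$ in the first round, by endlessness.

Let $U=U(F,G(F))$. It is endless if $F$ is. By Lemmas 9 and 11, $g$ carries $A(U)$ to $A(F)$.

*Claim 1. $A(F)\subseteq{\sqsubseteq}$.*

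Let $r$ be a root and put $X={\sqsubseteq}[r]$. This set consists of the nodes reached from $r$ without using a $j$-edge. It is upward closed for $\sqsubseteq$, its complement is closed, and each of its members has a $\le_j$-successor outside it for every $j$.

Let $C_0$ have states $0,1$, incomparable for $d$, with $0<_j 1$ for all $j$. Let $C=C_0\times\mathbb N^I$ be its standard cover *in the plain setting*. Then $C$ is endless, and $X'=\{0\}\times\mathbb N^I$ has the three properties just listed. Relating all of $X$ to all of $X'$, and likewise their complements, gives a bisimulation.

Now form $\widehat C$ in the $d$-setting. The composite $\widehat C\to C\to C_0$ is an open cover in the plain setting, because in its fibres each source has its own unbounded coordinates. In the plain setting $G$ is $\le_d$. So by Lemma 10, this composite carries $Ag(\widehat C)$ to the identity on $C_0$. Hence $A(C)$ does not lead out of $X'$. By the bisimulation, $A(U)[r]\subseteq X$. Applying $g$ proves the claim.

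*Claim 2. $G(F)\subseteq A(F)$.*

Let $xGy$, and let $r$ be the root labelled $x$. Let $c$ be its $d$-child labelled $y$ if $x\sqsubset y$, and its $S$-child labelled $y$ otherwise. We form two frames. For each $j$ outside the support of the edge from $r$ to $c$, and each $v$ with $c\le_j v$:

- add $r\le_j v$ to $U$, obtaining $U'$;
- add $(r,n)\le_j(v,n+1)$, for all $n$, to a disjoint union $U\times\mathbb N$ of copies of $U$, obtaining $U''$.

The new relations are preorders, since $r$ has no other $\le_j$-predecessor and $v\neq r$.

Neither addition changes $G$. In $U''$, and in $U'$ when $x\sqsubset y$, the added pairs join different $\equiv$-classes. In $U'$ when $x\equiv y$, only sources outside $J(x,y)\in\mathcal F$ are affected. So the projection $U''\to U'$ carries $G$, $\sqsubset$ and each $\le_i$, and hence $A$.

In $U'$ we have $r\le_i c$ for all $i$, so $rAc$. Thus $(r,0)\,A\,(c,n)$ in $U''$ for some $n$. Claim 1, applied to $U''$, gives $n=0$.

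Relate each $(u,0)$ to $u$. Relate all states of the later copies to all states of the closed set $U\setminus{\sqsubseteq}[r]$. This is a bisimulation between $U''$ and $U$, since the added moves from $(r,0)$ are answered by $j$-children of $r$. It matches $\{(c,0)\}$ with $\{c\}$. So $rAc$ in $U$, and $xAy$ in $F$.

It remains to decide the pairs $x\equiv y$ outside $G$. A *test* consists of:

- an unravelling $U$ as above, and the $\equiv$-class $\Lambda$ of one of its roots;
- a finite nonempty $Q\subseteq\Lambda$ that is downward closed for every $\le_j$;
- a node $u\in\Lambda\setminus Q$.

The test *succeeds* if $u\in\Diamond_{A(U)}Q$. It is *maximal* if $\Lambda$ has no $\sqsubset$-successor, that is, if the label of the root is $d$-maximal.

*Claim 3. All maximal tests have the same outcome, and all other tests fail.*

Divide $U$ into the parts $Q$, $\Lambda\setminus Q$ and $U\setminus\Lambda$. The last part is closed. A node of $\Lambda$ has successors in these parts as follows.

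- It reaches $Q$ along $\sqsubseteq$. It reaches $Q$ along $\le_j$, or along $G$, iff it belongs to $Q$.
- It reaches $\Lambda\setminus Q$ along $G$ and every $\le_i$. For this, follow $S$-edges without changing the label until the finite set $Q$ is left.
- It reaches $U\setminus\Lambda$ along every $\le_j$. It does so along $\sqsubseteq$, $\sqsubset$ or $G$ iff the test is not maximal.
- It does not reach $\Lambda$ along $\sqsubset$.

So for two tests that are both maximal, or both not maximal, relating corresponding parts gives a bisimulation. Such tests have the same outcome.

Now unravel the endless frame $B$. Let $r$ be a root labelled $(k,\mathbf 0)$, let $Q=\{r\}$, and let $u$ be the $d$-child of $r$ labelled $(k,\mathbf 1)$. This test is not maximal, and it fails by Lemma 7. The claim follows.

Suppose that $(x,y)\in A(F)\setminus G(F)$ for some $F$. By Claim 1, $x\equiv y$. The root $r$ labelled $x$ has an $A$-successor $v$ labelled $y$. Claim 1 gives $r\sqsubseteq v$, and then $r\equiv v$ because $g$ preserves $\sqsubset$. So the path from $r$ to $v$ is flat. It contains a $d$-edge, since otherwise $xGy$. Let $Q$ consist of the nodes on the path after its last $d$-edge. With $u=r$, this is a successful test. By Claim 3, $(x,y)\in Cap_d(F)$ and all maximal tests succeed.

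In that case take any frame $F'$ and any $(x',y')\in Cap_d(F')$. In its unravelling, let $Q$ consist of the root labelled $y'$, and let $u$ be the $d$-child of this root labelled $x'$. This test is maximal, so $x'Ay'$. Together with Claim 2, this proves that $A=G$ throughout or $A=G\cup Cap_d$ throughout. ∎

#### Step 5: Return to $Ag$

Use the $d$-setting if it is available, and the plain setting otherwise. Let $N$ be any frame. By Lemma 1 we may assume that it is a subframe of an ambient $H$.

There is a frame $U$ and a surjection $g:U\to H$ that carries $\sqsubset$ and each $\le_i$, and carries $G(U)$ to $\Gamma(H)=Ag(H)$. If $\Gamma$ is one of the rules $\le_d$, then $G=\Gamma$ and we take the identity on $H$. Otherwise we take $U(H,\Gamma(H))$ and use Lemma 11.

We have $A(U)=G(U)$. In the plain setting this is Lemma 10. In the $d$-setting it follows from Lemma 12, because $H$, and therefore $U$, is endless.

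Put $E=U|g^{-1}[N]$. By Lemma 5(3), the restriction of $g$ carries $A(E)$ to $Ag(N)$. It also carries $G(E)$ to $\Gamma(N)$, since both are restrictions of the relations on $U$ and $H$. In the $d$-setting it carries $\sqsubseteq$ and $\sqsubset$, and hence $Cap_d$.

So if $A=G$ on all frames, then $Ag(N)=\Gamma(N)$ for every $N$. Otherwise $Ag(N)=\Gamma(N)\cup Cap_d(N)$ for every $N$. By Lemma 2, $Ag$ is lexicographic or capped. ∎

### PROOF OF THEOREM 3

Suppose that $Ag$ is a safe, anonymous, Paretian ranking rule. The proof of Lemma 1 stays within finite frames with total orders, so the lemma applies.

Identify $I$ with $\mathbb Z_k$, where $k\ge2$. Let $F_m=\mathbb Z_k\times\{0,\dots,m-1\}$. Source $i$ arranges the blocks $\{b\}\times\{0,\dots,m-1\}$ in the order $b=i,i+1,\dots,i+k-1$, and orders each block by its second coordinate.

By anonymity and Lemma 1, the rotation $(b,a)\mapsto(b+1,a)$ preserves $Ag(F_m)$. This preorder is total and the rotation has finite order, so the states in each orbit are tied. By (P1) and (P2), $Ag(F_m)$ therefore ranks states exactly by their second coordinates.

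On $F_4$, the equivalence relation that identifies $(b,2)$ with $(b,3)$ for each $b$ is thus a bisimulation. It matches each of the following sets with itself:
$$P=\{(0,2),(0,3)\}\cup\{(b,0),(b,1):b\ne0\},\qquad Q=\{(1,0)\}.$$
But $F_4|P$ is isomorphic to $F_2$. In $Ag(F_4|P)$, the state $(0,2)$ is therefore tied with $(1,0)$, while $(0,3)$ is strictly above it. So $\Diamond_{Ag(F_4|P)}Q$ contains $(0,2)$ and omits $(0,3)$, contradicting safety. ∎

## References

1. H. Andréka, M. Ryan, P.-Y. Schobbens. Operators and laws for combining preference relations. *Journal of Logic and Computation* 12, 13–53 (2002).
2. K. J. Arrow. *Social Choice and Individual Values*, 2nd edn. Wiley (1963).
3. A. Baltag, A. Occhipinti Liberman. Evidence logics with relational evidence. arXiv:1706.05905 (2017).
4. J. van Benthem. Program constructions that are safe for bisimulation. *Studia Logica* 60, 311–330 (1998).
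5. J. van Benthem. Dynamic logic for belief revision. *Journal of Applied Non-Classical Logics* 17, 129–155 (2007).
6. J. van Benthem. Two logical faces of belief revision. ILLC Prepublication PP-2012-23 (2012).
7. J. van Benthem, J. van Eijck, B. Kooi. Logics of communication and change. *Information and Computation* 204, 1620–1662 (2006).
8. J. van Benthem, E. Pacuit. Dynamic logics of evidence-based beliefs. *Studia Logica* 99, 61–92 (2011).
9. M. Eisermann. Arrovian juntas. arXiv:math/0608270 (2006).
10. U. Endriss, U. Grandi. Graph aggregation. *Artificial Intelligence* 245, 86–114 (2017).
11. W. Hodges. *Model Theory*. Cambridge University Press (1993).
12. J. A. Weymark. Arrow's theorem with social quasi-orderings. *Public Choice* 42, 235–246 (1984).
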